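# Entropy and Spectral Radius Decide Deterministic Quantized Consensus of Linear Multi-agent Systems under Shift-Invariant Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear multi-agent systems can reach consensus over finite-rate, acknowledged channels under Denial-of-Service (DoS) attacks. The agents are identical, stabilizable and not asymptotically stable, and each knows its own state. A protocol must be deterministic, apply no input when the agents start in agreement, and remove disagreement uniformly over the attacks and a bounded set of initial states. The attacks may form any shift-invariant set of jamming patterns, and no connectivity is assumed.

We prove that consensus is possible if and only if the entropy of an agent is below a cut rate $\mathcal C$ and its spectral radius is below an agreement factor $\Lambda$. Neither number depends on the agent dynamics. The first has a cut formula. The second measures how fast the network can reduce disagreement about one bit. For network-wide DoS of limited frequency and duration, only the first condition matters. For a jammer that deafens one agent at a time in a bidirectional point-to-point network of diameter $D\ge2$, we have $\Lambda\le3^{1/(D-1)}$ at every data rate.

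## I. Introduction

Agents that coordinate over a wireless network face two limits. Each message has finitely many bits, and a jammer can keep messages from arriving. If the agents are unstable, their disagreement grows while they wait, so these limits decide whether consensus is possible at all.

For a single control loop, stabilization requires a data rate above the entropy of the plant [2], [3]. De Persis and Tesi [4] described DoS by its frequency and duration, and [5] related these quantities to the bit rate. Finite-rate consensus protocols without attacks were developed in [6], [7].

Feng and Ishii [1] treated both limits for general linear agents. They designed a zooming quantizer and related the DoS level that it tolerates to its data rate. A later design holds the quantizer range during attacks [8]. These works give sufficient conditions for particular controllers. They leave open what an arbitrary controller can achieve, and whether more data rate can always supply the missing resilience.

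We answer both questions for acknowledged channels and deterministic protocols, with the worst-case notion of consensus in Definition 1. The contributions are the following.

- For every network and every shift-invariant class of attacks, stabilizable agents with spectral radius $\rho(A)\ge1$ and entropy $h(A)$ can reach consensus if and only if $h(A)<\mathcal C$ and $\rho(A)<\Lambda$ (Theorem 1). This covers leaderless and leader-follower networks, as well as attacks that keep changing which agents can influence the others.
- For the model of [1], we obtain the exact trade-off between DoS level and data rate, provided that the burst constants of the attack are not too small (Corollary 1).
- One mobile jammer, deafening one agent at a time, limits the admissible spectral radius on every non-complete bidirectional point-to-point network, whatever the data rate (Corollary 2). On a star with at least three leaves and rate $R\ge2$, the exact condition is $h(A)<R$ and $\rho(A)<2$.

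The closest earlier work on the second condition is in distributed computing. Moving link failures can prevent exact agreement [9]. Függer, Nowak and Schwarz [10] bounded the speed of approximate agreement when messages are unlimited, and their constants $2$ and $3$ reappear in Corollary 2. That corollary adapts their indistinguishability arguments and the midpoint algorithm of [11].

The first condition is related to testing whether the nodes of a network hold equal strings. Cut bounds for that problem, and matching protocols for some graphs, appear in [12], [13] and use Behrend's sum-of-squares idea [14]. Our test builds on Vrana and Christandl [15], who applied orthogonal representations [16] to the line graph of a fixed hypergraph in work on entanglement. We also use algebraic network coding [17], boxes of monomials as in [18], and a guarantee modeled on graded broadcast [19].

The main difficulty is to prove that the two conditions do not interact. An agent that detects disagreement may be unable to warn the others, and must then follow them. It may also never learn exactly when its warning arrived. The same transmissions must therefore test equality and carry data on a topology chosen by the attacker. Afterwards the agents must switch to approximate agreement without a common starting time.

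Section II gives the model and Section III the main theorem. Section IV treats two classes of attacks, Section V evaluates an example, and Section VI concludes. The lemmas are proved in the Appendix.

**Notation.** Logarithms have base 2, and $\|\cdot\|$ is the $\infty$-norm. We write $h(A)=\sum_\mu\max\{0,\log|\mu|\}$, where $\mu$ runs over the eigenvalues of $A$ with multiplicity. Time $k$ stands for the sampling instant $k\Delta$.

## II. Framework: Multi-agent Systems and DoS

### A. Communication network

The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and communicate over a finite set $\mathcal E$ of channels. Channel $e$ has one sender, a nonempty set of other agents as receivers, and an integer rate $R_e\ge1$. In [1], each agent has one channel to all its neighbors. A point-to-point network has one channel for each directed link.

At each time $k\ge1$, the sender of $e$ transmits a symbol of $R_e$ bits. Either all receivers get it, written $\sigma_e(k)=1$, or none does, written $\sigma_e(k)=0$. Transmissions are acknowledged, so the sender and the receivers learn $\sigma_e(k)$ at time $k$.

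The *record* of an agent lists the outcomes and the delivered symbols so far on the channels where it is a sender or a receiver.

### B. Shift-invariant DoS

The attacker chooses the pattern $\sigma=(\sigma(1),\sigma(2),\dots)$ from a nonempty class $\mathcal D$.

**Assumption 1.** If $(\sigma(1),\sigma(2),\dots)\in\mathcal D$, then $(\sigma(2),\sigma(3),\dots)\in\mathcal D$.

Any constraint imposed equally on all time windows has this property. Examples are limits on duty cycles and on the sets of channels that can be jammed together.

### C. System description

The agents obey
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad \|x_i(0)\|\le C_{x_0},\tag{1}$$
where $x_i(k)\in\mathbb R^n$, $C_{x_0}>0$, $(A,B)$ is stabilizable and $\rho(A)\ge1$.

In a *protocol*, the symbols that agent $i$ sends at time $k$ are functions of $x_i(0)$ and its record up to $k-1$. Its input $u_i(k)$ is a function of $x_i(0)$ and its record up to $k$. These data also determine its own state. The functions are arbitrary, and may depend on the model and on $\mathcal D$.

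**Definition 1.** A protocol *achieves consensus* if the following hold.

- **(C1)** If $x_1(0)=\dots=x_N(0)$, all inputs are zero for every $\sigma\in\mathcal D$.
- **(C2)** The quantity $\delta(k)=\sup\max_{i,j}\|x_i(k)-x_j(k)\|$ tends to zero. The supremum is over the admissible initial states and $\sigma\in\mathcal D$.

Without (C1), each agent could steer itself to the origin and never communicate. The controller of [1] satisfies both requirements under the conditions given there.

Definition 1 includes leader-follower consensus. A leader is an agent that receives on no channel. It cannot exclude that all initial states equal its own, so (C1) forces its input to be zero.

## III. Quantized Consensus under DoS

### A. Cut rate and agreement factor

A pattern *isolates* $S\subseteq\mathcal V$ on a time interval if no channel with its sender outside $S$ and a receiver in $S$ succeeds in that interval. The set $\mathcal V$ is always isolated.

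A *cut* is a pair $(S,U)$ of nonempty sets of agents, of one of two kinds.

- In an *inner cut*, $U\subsetneq S$. The set $\mathcal E(S,U)$ consists of the channels whose sender lies in one of $U$ and $S\setminus U$ and which have a receiver in the other.
- In an *outer cut*, $U\cap S=\emptyset$. The set $\mathcal E(S,U)$ consists of the channels with their sender outside $U$ and a receiver in $U$.

Two parts of an isolated group must find out whether they differ, and traffic in either direction helps. Agents outside the group must learn its trajectory, and only incoming traffic helps.

With $\min\emptyset=\infty$, define
$$\beta_{S,U}(k)=\min\Big\{\sum_{j=1}^k\sum_{e\in\mathcal E(S,U)}R_e\sigma_e(j):\ \sigma\in\mathcal D\text{ isolates }S\text{ on }[1,k]\Big\}.$$
By Assumption 1, this is a lower bound on every interval of length $k$ on which $S$ is isolated. Hence $\beta_{S,U}$ is superadditive. Using Fekete's lemma, we define the *cut rate*
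$$\mathcal C=\min_{(S,U)}\lim_{k\to\infty}\frac{\beta_{S,U}(k)}k=\min_{(S,U)}\sup_{k\ge1}\frac{\beta_{S,U}(k)}k<\infty.\tag{2}$$

A *routine* of length $k$ is a deterministic rule for $k$ steps of communication on the given channels, with a private input and output for each agent. Its stated properties must hold for all $\sigma\in\mathcal D$. By Assumption 1 it can be started at any time. We define it arbitrarily on records that cannot occur.

A *$d$-agreement routine* takes one bit from each agent and returns integers $y_i\in\{0,\dots,d\}$ that differ pairwise by at most 1. All outputs are $0$ if all bits are $0$, and all are $d$ if all bits are $1$.

Let $d(k)\in[1,\infty]$ be the supremum of the $d$ for which such a routine of length $k$ exists. It is nondecreasing in $k$. Truncating outputs shows that every positive integer $d\le d(k)$ is feasible. The *agreement factor* is
$$\Lambda=\limsup_{k\to\infty}d(k)^{1/k}\in[1,\infty].\tag{3}$$

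Both $\mathcal C$ and $\Lambda$ depend only on the channels, their rates and $\mathcal D$.

### B. Two communication routines

In the first routine each agent is *active* or *passive*. An active agent holds a word and may turn passive. A passive agent stays passive. Each agent returns a word or the failure mark $\bot$.

**Lemma 1.** Let $0<H<\mathcal C$. For arbitrarily large $L$ there is a routine of length $L$, for words of $\lceil HL\rceil$ bits, with these properties.

- **a)** If all agents start active with the same word, all stay active.
- **b)** If agent $j$ is active at the end, every agent returns the word of $j$.
- **c)** If all agents start passive, all return $\bot$.

Run this routine in consecutive *frames* $m=1,2,\dots$ of length $L$. Let $M$ be the first frame at whose end nobody is active, and let $m_i$ be the first frame in which agent $i$ returns $\bot$. These may be infinite. By b), all agents return the same word in each frame before $M$. By c),
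$$m_i\in\{M,M+1\}\quad\text{for all }i.\tag{4}$$

The second routine reduces such a difference of one unit.

**Lemma 2.** Suppose that $\mathcal C>0$. There is an integer $k_0$ such that, for every $k$ and every positive integer $d\le d(k)$, some routine of length $k+k_0$ has the following property. From integers $z_i$ that differ pairwise by at most 1, it produces integers $z_i'$ that differ pairwise by at most 1 and satisfy
$$d\min_jz_j\le z_i'\le d\max_jz_j.$$
Moreover, the upper limit in (3) is a limit, and
$$d(k)\le\Lambda^{k+k_0}\quad\text{for all }k.\tag{5}$$

### C. Control architecture

Suppose that
$$h(A)<\mathcal C\qquad\text{and}\qquad\rho(A)<\Lambda.\tag{6}$$
Put $A$ in real Jordan form, enlarging $C_{x_0}$ as needed. Let $\rho_l$ be the modulus of the eigenvalue that belongs to coordinate $l$. Call $l$ *unstable* if $\rho_l\ge1$.

Choose $\varsigma>0$ and $H$ with $h(A)+n\varsigma<H<\mathcal C$ and $2^\varsigma\rho(A)<\Lambda$. For unstable $l$ put
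$$q_l=\lceil L(\varsigma+\log\rho_l)\rceil,\qquad d=\big\lceil(2^\varsigma\rho(A))^L\big\rceil.$$
Take $L$ from Lemma 1 so large that $\sum_lq_l\le HL$ and $d\le d(L-k_0)$. Either routine then fits in one frame.

*Quantization.* By a fixed rule, agent $i$ expands each unstable coordinate of $x_i(0)$ as $C_{x_0}\sum_{j\ge1}\pm2^{-j}$. Its word for frame $m$ contains signs $(m-1)q_l+1,\dots,mq_l$ of each unstable coordinate $l$, with fixed padding.

*First stage.* All agents start active. Agent $i$ runs the routine of Lemma 1 through frame $m_i+1$. Everyone therefore takes part through frame $M+1$, and (4) holds.

Let $P_i(j)$ be the vector of partial sums described by the first $j$ words that agent $i$ returned. Its stable coordinates are zero, and $P_i(j)=0$ for $j\le0$. Let $\Phi_i$ interpolate linearly between the values $\Phi_i(j)=P_i(j-2)$.

*Second stage.* Agent $i$ keeps a real position $\zeta_i$, initially $m_i$. Let $\varphi_m$ be the continuous function on $[0,\infty)$ with $\varphi_m(0)=0$ and slope $d^{\max\{m-j-3,0\}}$ on $[j,j+1]$ for each integer $j\ge0$.

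In each frame $m\ge m_i+2$, agent $i$ runs the routine of Lemma 2 with input $z_i=\varphi_{m-1}(\zeta_i)$ and computes
$$\zeta_i'=\varphi_{m-1}^{-1}(z_i'/d).$$
It replaces $\zeta_i$ by $\zeta_i'$ if
$$m\ge m_i+3\quad\text{and}\quad\zeta_i'\le m-3,\tag{7}$$
and otherwise keeps $\zeta_i$.

*Control input.* Choose $K$ with $\rho(A+BK)<1$ and let
$$u_i(k)=K\big(x_i(k)-A^k\hat x_i(k)\big).\tag{8}$$
For $mL\le k<(m+1)L$, the vector $\hat x_i(k)$ is fixed by the situation at the end of frame $m$, where $m=0$ means the start:
$$\hat x_i(k)=\begin{cases}x_i(0)&\text{if $i$ is active},\\ P_i(m-1)&\text{if $i$ is passive and }m<m_i,\\ \Phi_i(\zeta_i)&\text{if }m\ge m_i.\end{cases}\tag{9}$$

### D. Necessary and sufficient condition for consensus

**Theorem 1.** Consider the agents (1), with $(A,B)$ stabilizable and $\rho(A)\ge1$, on the acknowledged channels of Section II-A. Let $\mathcal D$ satisfy Assumption 1.

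- **i)** If a deterministic protocol achieves consensus in the sense of Definition 1, then (6) holds.
- **ii)** If (6) holds, the protocol of Section III-C achieves consensus. Moreover, there are $c>0$ and $\gamma\in(0,1)$ such that every run has a vector $x^*$ with
$$\|x_i(k)-A^kx^*\|+\|u_i(k)\|\le c\gamma^k\quad\text{for all }i,k.$$

*Proof.* **i)** *a) The entropy condition.* Take a cut $(S,U)$ that attains (2), and fix $k$. Some $\sigma\in\mathcal D$ isolates $S$ on $[1,k]$ and delivers at most $k\mathcal C$ bits on $\mathcal E(S,U)$ in that time. All runs in this step use $\sigma$.

For an inner cut, let $T(x)$ list the symbols delivered on $\mathcal E(S,U)$ up to time $k$ when all agents start from $x$. Suppose that $T(x)=T(x')$. Start $U$ from $x$ and all other agents from $x'$. By induction on time, the agents in $U$ have the same records as in the run from $x$, and those in $S\setminus U$ have the same records as in the run from $x'$. By (C1), their states at time $k$ are $A^kx$ and $A^kx'$. Thus $\|A^k(x-x')\|\le\delta(k)$.

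For an outer cut, define $T(x)$ from the run in which $S$ starts from $x$ and the other agents start from $0$. Since $S$ is isolated, (C1) puts its members at $A^kx$. The list $T(x)$ determines the states of the agents in $U$. Thus $T(x)=T(x')$ implies $\|A^k(x-x')\|\le2\delta(k)$.

Now restrict $x$ to the invariant subspace of the eigenvalues of modulus at least 1. It has dimension $n_u\ge1$, and $A$ multiplies volume on it by $2^{h(A)}$. The image under $A^k$ of the admissible $x$ is covered by at most $2^{k\mathcal C}$ sets of diameter at most $2\delta(k)$. Hence
$$2^{kh(A)}\le c'\,2^{k\mathcal C}\delta(k)^{n_u}$$
with $c'$ independent of $k$. Since $\delta(k)\to0$, we get $h(A)<\mathcal C$. We also see that $\mathcal C>0$ and $\delta(k)>0$.

*b) The spectral radius condition.* For each $k$ there are a vector $v$ with $\|v\|=C_{x_0}$ and a coordinate $l$ such that
$$a:=(A^kv)_l=C_{x_0}\|A^k\|\ge C_{x_0}\rho(A)^k.$$
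Given bits, let each agent simulate the protocol from $0$ if its bit is $0$, and from $v$ otherwise. For a positive integer $d\le a/\delta(k)$, let agent $i$ return $\lfloor d\,x_{il}(k)/a\rfloor$, truncated to $[0,d]$.

By (C1) and the definition of $\delta(k)$, this is a $d$-agreement routine. Therefore $d(k)/\rho(A)^k\to\infty$, and (5) gives $\rho(A)<\Lambda$.

**ii)** If all initial states are equal, all agents stay active by Lemma 1a). Then (8) and (9) give $u_i\equiv0$, which is (C1).

*a) The first stage.* For $j\le M-1$, the vectors $P_i(j)$ have a common value $P(j)$. For $0\le j\le M-1$ let
$$Q(j)=\{x:\ |x_l-P_l(j)|\le C_{x_0}2^{-jq_l}\text{ for all unstable }l\},$$
and put $Q(j)=Q(0)$ for $j<0$. These sets are convex and nested.

If agent $i$ is active at the end of frame $m$, then $x_i(0)\in Q(m)$ by Lemma 1b). If $M=\infty$, define $x^*=\lim_jP(j)$, which lies in every $Q(j)$.

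*b) The second stage.* Let $M<\infty$. On $[M,M+1]$ all the $\Phi_i$ equal one affine map $\Phi$, which runs from $P(M-2)$ to $P(M-1)$.

No position changes before frame $M+3$, by (7). In that frame all agents run the routine of Lemma 2, and their inputs differ by at most 1. Hence $\zeta_i'\in[M,M+1]$. An agent with $m_i=M+1$ rejects the result. An agent with $m_i=M$ accepts only $\zeta_i'=M$. So no position changes in frame $M+3$ either.

From frame $M+4$ on, every result in $[M,M+1]$ passes (7). On that interval, each frame multiplies the slope of $\varphi_m$ by $d$, and $\varphi_m(M)$ is an integer. By Lemma 2 and induction, at the end of each frame $m\ge M+3$ the numbers $\varphi_m(\zeta_i)$ are integers that differ by at most 1.

The intervals $[\min_i\zeta_i,\max_i\zeta_i]$ are therefore nested and have length at most $d^{-(m-M-3)}$. They shrink to a point $\zeta^*$. Define $x^*=\Phi(\zeta^*)$, which lies in $Q(M-2)$.

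*c) Convergence.* Let $mL\le k<(m+1)L$, and let $l$ be unstable. If $m\le M+3$, then $\hat x_i(k)$ and $x^*$ both lie in $Q(\min\{m-1,M-2\})\subseteq Q(m-5)$. If $m>M+3$, then
$$|\hat x_{il}(k)-x_l^*|\le|P_l(M-1)-P_l(M-2)|\,d^{-(m-M-3)}.$$
Both $2^{q_l}$ and $d$ are at least $(2^\varsigma\rho_l)^L$. In either case,
$$|\hat x_{il}(k)-x_l^*|\le2C_{x_0}(2^\varsigma\rho_l)^{-(m-5)L}.$$

Column $l$ of $A^k$ is $O((2^{\varsigma/2}\rho_l)^k)$. For a stable coordinate, the column decays exponentially and the corresponding entry of $\hat x_i(k)-x^*$ is at most $C_{x_0}$ in absolute value. Thus $\xi_i(k)=A^k(\hat x_i(k)-x^*)$ decays exponentially, with constants that do not depend on the run.

Finally, $\tilde x_i(k)=x_i(k)-A^kx^*$ satisfies
$$\tilde x_i(k+1)=(A+BK)\tilde x_i(k)-BK\xi_i(k),\qquad u_i(k)=K(\tilde x_i(k)-\xi_i(k)),$$
with $\|\tilde x_i(0)\|\le2C_{x_0}$. Since $\rho(A+BK)<1$, the stated bound and (C2) follow. ∎

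**Remark 1.** The proof explains why both a sum and a maximum of eigenvalue terms appear. In the first stage, every unstable mode needs its own digits. In the second, the agents negotiate one scalar that serves all modes, so only the fastest mode matters.

**Remark 2.** Definition 1 does not prescribe the limit when the initial states differ. If the agents share their first $m$ words, then $x^*\in Q(m-1)$. If they share at most the first word, $x^*$ may be the origin. In general the average cannot be required, since an agent that never hears anything must be followed.

## IV. Consensus under Two Classes of DoS

Let $\mathcal G$ be a connected undirected graph on $\mathcal V$.

### A. Time-constrained DoS

In the model of [1], each agent sends $R$ bits per step to all its neighbors, and DoS blocks all channels together. It is active on disjoint intervals $\{h_q\}\cup[h_q,h_q+\tau_q)$. Any interval $[\tau,t]$ contains at most $\eta+(t-\tau)/\tau_D$ of the starting times $h_q$, and is attacked for a total time of at most $\kappa+(t-\tau)/T$.

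Let $\mathcal D$ consist of the patterns obtained by sampling such a signal from any sampling instant onward. For each partition of $\mathcal V$ into two nonempty parts, count the agents that have a neighbor in the other part. Let $\nu$ be the smallest count.

**Corollary 1.** Let $\alpha=1/T+\Delta/\tau_D<1$. The agents (1) can achieve consensus if
$$\frac1T+\frac\Delta{\tau_D}<1-\frac{h(A)}{\nu R}.\tag{10}$$
If $\eta\ge3$ and $\kappa\ge2\tau_D/T+4\Delta$, then (10) is also necessary.

*Proof.* Take $\Delta=1$. An interval of length $\tau$ contains at most $\tau+1$ sampling instants. So at most $\alpha k+\kappa+\eta+1$ of any $k$ consecutive instants are blocked.

By flooding, all agents can compute the logical OR of their bits in bounded time, which gives $\Lambda=\infty$. No nonempty proper subset of $\mathcal V$ stays isolated for arbitrarily long, so only cuts with $S=\mathcal V$ matter. Hence $\mathcal C\ge(1-\alpha)\nu R$, and Theorem 1 gives sufficiency.

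For necessity, put $a=\tau_D/T$ and $g=(1-\alpha)\tau_D$, and for $q\ge0$ let
$$h_q=1+q+\lfloor qa\rfloor+\lfloor qg\rfloor,\qquad\tau_q=\lfloor(q+1)a\rfloor-\lfloor qa\rfloor+2^{-q-1}.$$
These attacks are disjoint, and $|h_q-q\tau_D|\le1$. Since $\tau_D>1$, the frequency bound holds with $\eta=3$.

If $j$ attacks meet $[\tau,t]$, then $(j-2)\tau_D\le t-\tau+2$. Their total length is at most $ja+2\le(t-\tau)/T+2a+4$, so the duration bound holds too.

Exactly $\lfloor qg\rfloor$ instants before $h_q$ are free of DoS. Thus $\mathcal C=(1-\alpha)\nu R$, and Theorem 1 applies. ∎

### B. One mobile jammer

Now let each edge of $\mathcal G$ carry two opposite point-to-point channels of rate $R$. At each instant the attacker may *deafen* one agent, that is, block all channels into it. Let $c_{\mathcal G}$ be the edge connectivity of $\mathcal G$ and $D$ its diameter.

**Corollary 2.** Suppose that $D\ge2$. Then $\mathcal C=c_{\mathcal G}R$, and the following hold for the agents (1).

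- **i)** If $\rho(A)\ge3^{1/(D-1)}$, consensus is impossible for every $R$.
- **ii)** If $R\ge3$ and $\rho(A)<2^{1/D}$, consensus is possible if and only if $h(A)<c_{\mathcal G}R$.
- **iii)** If $\mathcal G$ is a star with at least three leaves and $R\ge2$, consensus is possible if and only if $h(A)<R$ and $\rho(A)<2$.

*Proof.* Consider an instant at which $S$ is isolated. For an outer cut, the deaf agent must lie in $S$, so all channels into $U$ succeed. For an inner cut, one of $U$ and $S\setminus U$ has no deaf agent. All channels into that part succeed, and by isolation they come from the other part. Thus $\mathcal C\ge c_{\mathcal G}R$. Equality is attained when $U$ is one side of a minimum edge cut and $S$ is one permanently deaf agent outside it.

By Theorem 1, it remains to bound $\Lambda$.

**i)** Take agents $u,v$ at distance $D$, with bits $0$ and $1$, and fix the other bits. Divide time into blocks of $D-1$ steps. Label a block $u$, $v$ or $o$ according to whether $u$, $v$ or nobody is deaf throughout it.

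After a common prefix, agent $v$ cannot distinguish the continuations $uv^j$ and $ov^j$. Indeed, after $s$ steps of the first block, records can differ only within distance $s$ of $u$. After that block, $v$ hears nothing and all its transmissions succeed. Likewise, $u$ cannot distinguish $ou^j$ from $vu^j$.

Call a sequence of runs a *chain* if each consecutive pair is indistinguishable to some agent. After any prefix, the continuations $u^j$ and $v^j$ are joined by a chain of $3^j$ runs. This follows by induction, by concatenating the chains
$$\text{from }uu^{j-1}\text{ to }uv^{j-1},\qquad\text{from }ov^{j-1}\text{ to }ou^{j-1},\qquad\text{from }vu^{j-1}\text{ to }vv^{j-1}.$$

In a $d$-agreement routine of length $j(D-1)$, agent $u$ returns $0$ in the run $u^j$, and agent $v$ returns $d$ in the run $v^j$. Outputs within one run differ by at most 1, so $d\le3^j$. Hence $\Lambda\le3^{1/(D-1)}$.

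**ii)** Suppose that the agents hold integers in $\{a,a+1\}$, initially their bits. For $D$ steps, each forwards the set of values that it has seen, including its own. Three bits suffice, since residues modulo 3 identify the values.

Any two agents end with a common value. To see this, put a token on each, join them by a shortest path, and go backward in time. At each instant one token is on an agent that is not deaf, and we move it one edge toward the other. The tokens meet within $D$ steps, at an agent whose value reaches both.

Each agent now replaces its integer by the sum of the least and greatest values seen. The new integers lie in $[2a,2a+2]$ and differ by at most 1. Equal integers are doubled. Repeating gives $d(jD)\ge2^j$, so $\Lambda\ge2^{1/D}$.

**iii)** For distinct leaves $u,v,w$, leaf $w$ cannot distinguish $uw^{j-1}$ from $vw^{j-1}$. Concatenate a chain from $uu^{j-1}$ to $uw^{j-1}$ with one from $vw^{j-1}$ to $vv^{j-1}$. By induction, $2^j$ runs suffice, so $\Lambda\le2$.

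For the reverse bound, all agents send their bits in the first step. If the center is deaf, the leaves learn this from the missing acknowledgments, and everyone adopts the center's bit.

Otherwise the center knows all the current integers $z_i$. In each later step it sends $z=\min_iz_i+\max_iz_i$ modulo 3. The center and every leaf that hears it move to $z$, which is recoverable because $|z-2z_i|\le1$. A deaf leaf moves to $2z_i$. The center tracks these moves through acknowledgments. Thus $d(k)\ge2^{k-1}$ and $\Lambda=2$. ∎

## V. Numerical Example

We evaluate the conditions on the example in [1, Section V]. Its matrix $A$ has unstable eigenvalues $1.1052$ and approximately $1.0920$, so $h(A)\approx0.2713$. Its eight-agent graph is 2-connected and has minimum degree 3, which gives $\nu=4$.

For time-constrained DoS, the leaderless design in [1] uses 14 bits per state component and guarantees consensus for $1/T+\Delta/\tau_D<0.1048$. By Corollary 1, one bit per agent per step suffices for $1/T+\Delta/\tau_D<0.932$.

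Next, place the same agents on a point-to-point ring attacked by one mobile jammer. By Corollary 2, three bits per link suffice for $N\le13$, since $2^{1/6}>1.1052$. For $N\ge24$, no data rate suffices, since $3^{1/11}<1.1052$. Yet the jammer blocks only two of the $2N$ channels at a time.

## VI. Conclusions

For deterministic protocols, acknowledged channels and shift-invariant DoS, consensus in the sense of Definition 1 has exactly two obstructions. One compares the entropy of an agent with a cut rate. The other compares its spectral radius with the speed of agreement on one bit, and it can persist at every data rate.

The protocol establishes feasibility, but its frames are very long and its transients can be large. Practical codes remain to be found. We also have no closed form for $\Lambda$ in general, and the case without acknowledgments is not covered.

## Appendix

### A. An equality test for all topologies

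We use the following theorem of Lovász, Saks and Schrijver [16]. If a graph with $f>\lambda$ vertices is $\lambda$-vertex-connected, its vertices can be assigned vectors in $\mathbb R^{f-\lambda}$ so that distinct nonadjacent vertices get orthogonal vectors and any $f-\lambda$ of the vectors are linearly independent.

**Lemma 3.** Let $S$ be a finite set with $|S|\ge2$, and let $(S_a)_{a\in F}$ be a finite family of nonempty subsets of $S$. Suppose that, for every partition of $S$ into two nonempty parts, at least $\lambda\ge1$ members meet both parts.

Let $t$ be a finite list of indeterminates that contains disjoint $\lambda$-vectors $t_a$, $a\in F$. For $i\in S$, let $W_i$ be a $\lambda\times r$ matrix over $\mathbb R[t]$. Form the real matrix $\overline W_i$ with $r$ columns by stacking all coefficient matrices of $W_i$, using one list of monomials for all $i$.

If $\overline W_i\overline W_i^{T}$ does not depend on $i$, and $t_a^TW_i=t_a^TW_j$ whenever $i,j\in S_a$, then all the $W_i$ are equal.

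*Proof.* *a)* Following [15], we first construct vectors $v_a\in\mathbb R^\lambda$ with this property: if real $\lambda\times r$ matrices $Y_i$ have a common Gram matrix $G=Y_iY_i^T$, and $v_a^TY_i=v_a^TY_j$ for $i,j\in S_a$, then the $Y_i$ are equal.

If $|F|=\lambda$, every $S_a$ equals $S$, and any basis works. Otherwise, join $a$ and $a'$ when $S_a\cap S_{a'}\ne\emptyset$. After fewer than $\lambda$ members are removed, every partition is still crossed, so the remaining graph is connected. The graph is therefore $\lambda$-vertex-connected.

Let $\Gamma$ be the matrix whose columns are the vectors from [16]. Its kernel has dimension $\lambda$. Let the columns of $V$ be a basis of this kernel, and let $v_a^T$ be the rows of $V$. A nonzero kernel vector cannot have $\lambda$ zero entries, so any $\lambda$ of the $v_a$ are independent.

Given the $Y_i$, let $Y$ have rows $y_a=v_a^TY_i$, where $i\in S_a$. If $(\Gamma^T\Gamma)_{aa'}\ne0$, then $S_a$ and $S_{a'}$ share an element, so $y_ay_{a'}^T=v_a^TGv_{a'}$. Hence
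$$\operatorname{tr}(\Gamma^T\Gamma\,YY^T)=\operatorname{tr}(\Gamma^T\Gamma\,VGV^T)=0.$$
Thus $\Gamma Y=0$, and $Y=VY_*$ for some $Y_*$. Each $i$ lies in at least $\lambda$ of the sets $S_a$, so $Y_i=Y_*$.

*b)* Choose a real point $t^*$ with $t_a^*=v_a$ for all $a$. Suppose that the $W_i$ are not all equal. By Taylor's formula, there is a multi-index $\mu$ of least total order for which the matrices $Y_i=\partial^\mu W_i(t^*)$ are not all equal.

Each $Y_i$ is obtained by multiplying $\overline W_i$ on the left by one fixed matrix. So the $Y_i$ have a common Gram matrix.

For $i,j\in S_a$, apply $\partial^\mu$ to $t_a^T(W_i-W_j)=0$ at $t^*$. All lower derivatives of $W_i-W_j$ vanish there, so $v_a^T(Y_i-Y_j)=0$. By a), the $Y_i$ are equal, a contradiction. ∎

### B. Proof of Lemma 1

*Parameters.* Choose $\varepsilon\in(0,1)$ and an integer $J>2N$ with
$$(1-2N/J)\,\mathcal C/(1+\varepsilon)^3>H.\tag{11}$$
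Put $\mathcal C'=\mathcal C/(1+\varepsilon)$. By (2), there is $c_0\ge0$ such that $\beta_{S,U}(k)\ge\mathcal C'k-c_0$ for all cuts and all $k$. Fix an integer $\lambda\ge(2N|\mathcal E|+1)/\varepsilon$.

For a large integer $b$, let $b'$ be the largest multiple of $\prod_eR_e$ that does not exceed $(1+\varepsilon)b$. Put $\ell=\lceil(1+\varepsilon)\lambda b'/\mathcal C'\rceil$. Once $b'\ge Nc_0$,
$$\frac{\mathcal C'\ell-Nc_0}{b'}-2N|\mathcal E|\ge\lambda.\tag{12}$$

The routine consists of $J$ *rounds* of $\ell$ steps, so $L=J\ell$. An active agent encodes its word into $J$ blocks of $\lambda b$ bits, one per round. It uses a Reed–Solomon code of dimension $J-2N$ over the field with $2^{\lambda b}$ elements. Any $J-2N$ blocks determine the word. By (11), words of $\lceil HL\rceil$ bits fit when $b$ is large.

In each round, each channel sends a fresh sequence of packets of $b'$ bits, and moves to the next symbol only after a success. Channel $e$ begins at most $2\lambda R_e/\mathcal C'+2$ packets. We can thus label packets by channel and sequence number, using a finite label set that does not depend on $b$.

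*Packets.* Introduce a $\lambda$-vector $t_a$ of indeterminates for each label $a$, and an indeterminate $t'_{aa'}$ for each pair of labels. Let $s$ be the total number of indeterminates. For integers $g,p$ chosen below, put $r=\lceil b/(pg^s)\rceil$.

By one fixed injective map, each active agent $i$ represents its block as a $\lambda\times r$ polynomial matrix $W_i$. The entries have degree below $g$ in each indeterminate, and coefficients in $\{0,\dots,2^p-1\}$. The *tag* of $i$ is $\overline W_i\overline W_i^T$.

The first bit of every packet states whether its sender is active. The rest is as follows.

- Packet $a$ of an active sender $i$ contains its tag, the coding vector $c_a=t_a$, and the payload $y_a=t_a^TW_i$.
- Packet $a$ of a passive sender contains $c_a=\sum_{a'}t'_{aa'}c_{a'}$ and $y_a=\sum_{a'}t'_{aa'}y_{a'}$. The sums run over the packets that the sender has completely received in this round before the first symbol of $a$ is delivered. The sender recomputes the packet until that happens.

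Expanding this recursion writes each payload as a sum of at most $c_1$ terms, where $c_1$ depends only on $\lambda$ and the number of labels. Each term is a row of some $W_i$ times a product of distinct indeterminates. A payload therefore needs at most $r(g+1)^s(p+\lceil\log c_1\rceil)$ bits. Fix $g$ and $p$ so that
$$(1+1/g)^s(1+\lceil\log c_1\rceil/p)<1+\varepsilon.$$
Coding vectors need $O(1)$ bits and tags need $O(\log b)$ bits. Everything fits into $b'$ bits when $b$ is large.

*Decisions.* An active agent turns passive at the end of a round in either of two cases:

- it has received any symbol from a passive sender in that round;
- it has received a complete packet from an active sender whose tag or payload differs from the one computed from its own block.

An agent that was active during the round takes its own block as the result of the round. A passive agent checks whether the coding vectors of its completely received packets have rank $\lambda$ over the field of rational functions. If so, and if some block has a matrix $W$ with $c_a^TW=y_a$ for all these packets, it takes that block, which is unique. Otherwise its result is $\bot$.

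After $J$ rounds, an agent returns the word whose encoding agrees with at least $J-N$ of its results. There is at most one such word. If there is none, it returns $\bot$.

Property a) holds because every comparison succeeds. Property c) holds because every coding vector is zero.

For b), suppose that agent $j$ stays active. In all but at most $N-1$ rounds, nobody turns passive. It suffices to show that in such a round every result is the block of $j$. Let $S$ be the set of active agents in that round. By the first decision rule, $S$ is isolated throughout it.

*The active agents agree.* Suppose that $|S|\ge2$. For each completely delivered packet $a$ of an active sender, let $S_a$ consist of its sender and its receivers in $S$. The tags and the values $t_a^TW_i$ agree on $S_a$.

Every inner cut $(S,U)$ is crossed by at least $(\mathcal C'\ell-c_0)/b'-|\mathcal E|$ complete packets. By (12), this is at least $\lambda$. In particular the sets $S_a$ connect $S$, so all tags are equal. By Lemma 3, all active agents have the same matrix $W$. Every payload therefore equals $c_a^TW$, as it also does when $|S|=1$.

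*The passive agents decode.* Fix $i\notin S$. Form a directed graph on the completely delivered packets, with an arc from $a'$ to $a$ when $a'$ enters the sums that define $a$. Call the packets of active senders *sources*, and the packets received by $i$ *sinks*.

We claim that there are $\lambda$ vertex-disjoint paths from sources to sinks. Otherwise, by Menger's theorem, a set $Z$ of fewer than $\lambda$ packets meets every such path. Call a packet *live* if a path that avoids $Z$, endpoints included, leads to it from a source.

Let $U(k)$ be the set of passive agents that have not completely received a live packet before time $k$. It decreases with $k$ and always contains $i$. So the round splits into at most $N$ intervals on which $U(k)$ is constant.

Let $[k_1,k_2]$ be such an interval, with value $U$. Consider a packet on a channel in $\mathcal E(S,U)$ whose symbols are all delivered in $[k_1,k_2-1]$. Its sender is active or already holds a live packet. If this packet were outside $Z$, it would be live, and a member of $U$ would be missing from $U(k_2)$. So it lies in $Z$.

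On each channel in $\mathcal E(S,U)$, such packets contain all bits delivered in $[k_1,k_2]$, apart from those of at most two packets. Summing the bound for outer cuts over the intervals gives
$$|Z|\ge\frac{\mathcal C'\ell-Nc_0}{b'}-2N|\mathcal E|\ge\lambda,$$
a contradiction. This proves the claim.

Now set $t_a$ equal to the $l$-th unit vector at the source of the $l$-th path. Set $t'_{aa'}=1$ along the paths, and set all other indeterminates to zero. The coding vectors at the $\lambda$ sinks become the unit vectors. Their determinant is thus a nonzero polynomial, and agent $i$ recovers $W$. ∎

### C. Proof of Lemma 2

Fix a routine from Lemma 1, of length $L_0$. Let agents with bit 1 start active, all with one fixed word in every frame. Let agents with bit 0 start passive. After three frames, agent $i$ returns $\min\{m_i-1,3\}$. By Lemma 1 and (4), this is a 3-agreement routine. Put $k_0=6L_0$.

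Label each integer $z$ by the two bits $\lfloor z/2\rfloor\bmod2$ and $\lfloor(z+1)/2\rfloor\bmod2$. Consecutive integers differ in exactly one bit, and the two neighbors of $z$ differ from it in different bits.

The agents run the 3-agreement routine once for each bit of their labels. If a bit with value $\epsilon$ produces the output $y$, the agent moves by $|y-3\epsilon|/3$ toward the neighbor of $z_i$ that differs in this bit.

Let $a=\min_iz_i$. The bit on which $a$ and $a+1$ agree causes no movement. So the agents reach points
$$\theta_i\in\{a,\ a+\tfrac13,\ a+\tfrac23,\ a+1\}$$
that differ pairwise by at most $1/3$. If all $z_i$ are equal, nobody moves.

Let $\tilde z_i$ be the integer nearest to $\theta_i$, and let $a_i=\lfloor\theta_i\rfloor$. The agents now run a $d$-agreement routine of length $k$ on the bits $\tilde z_i\bmod2$, obtain $y_i$, and return
$$z_i'=\begin{cases}da_i+y_i&\text{if $a_i$ is even},\\ da_i+d-y_i&\text{if $a_i$ is odd}.\end{cases}$$

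If all $\tilde z_i$ equal some $\tilde z$, then $z_i'=d\tilde z$, whether $a_i=\tilde z$ or $a_i=\tilde z-1$. Otherwise all $\theta_i$ lie in $\{a+\frac13,a+\frac23\}$, so all $a_i$ equal $a$. In both cases the outputs have the stated properties.

Applying this routine $j$ times to bits gives $d(j(k+k_0))\ge d^j$. Since $d(\cdot)$ is nondecreasing,
$$\liminf_{k'\to\infty}d(k')^{1/k'}\ge d(k)^{1/(k+k_0)}\quad\text{for every }k.$$
This proves (5). Taking the upper limit in $k$ shows that (3) is a limit. ∎
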